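# Near-Optimal Discrete Chebyshev Classifiers in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled data are often available only as tables of low order counts. The Discrete Chebyshev Classifier (DCC) problem of Eban, Mezuman and Globerson asks for the deterministic classifier with the least worst case error over all distributions that match such tables. For tree structured pairwise marginals, they solve a hinge loss surrogate and obtain a 2-approximation. Here we work with the zero-one loss itself. For any fixed number of labels and values per feature, and any fixed ε > 0, we give a (1+ε)-approximation that runs in time n·polylog(n) on n features. The hinge loss cannot achieve this: there are inputs on which every hinge-optimal classifier loses a factor arbitrarily close to 2. We also show that the restrictions on the labels and on the feature values are both needed, under standard complexity assumptions.

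## 1. Introduction

Suppose a registry publishes how often certain pairs of symptoms occur with each diagnosis, but keeps its records private. Many populations are consistent with these counts. A diagnostic rule built from them is guaranteed to be accurate only if it is accurate on all of these populations.

Eban et al. (2014) made this requirement a learning objective. Given marginals μ, they seek a classifier whose error on the least favorable consistent distribution is as small as possible. Their main theorem shows that the problem is tractable if the observed pairs form a tree and the error is replaced by the hinge loss. The resulting classifier has worst case error at most twice the optimum.

Later work obtained convex formulations of the zero-one objective by allowing random predictions (see Section 6). The original problem asks for a rule that always gives the same answer on the same input, and it is not convex. To our knowledge, 2 has remained the best guarantee for it.

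Here we reduce the factor to 1+ε whenever the label and the individual features have bounded domains. The tree and the marginals are arbitrary, and the running time is nearly linear in the number of features. The classifier has the same form as that of Eban et al., a comparison of sums of edge scores, and it comes with an upper bound on its error.

We first rewrite the problem as a search for cheap edge scores that satisfy a non-convex condition. For each pair of labels, the condition concerns an exponentially large set of points in the plane. After smoothing the condition, we can summarize this set to accuracy η by roughly η^{-1/2} points. The square root lets a dynamic program enumerate all possible summaries while keeping the accumulated error small.

We then examine the factor 2 itself. The hinge classifier can lose this factor already with two labels and four-valued features. With two labels and unbounded feature domains, approximating the optimal error within any smaller constant is NP-hard. With binary features and unboundedly many labels, it is as hard as approximating Vertex Cover.

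## 2. The Zero-One DCC Problem

There are $n\ge2$ features, each with at most $d$ values, and $k\ge2$ labels. Let $E$ be a tree on the features, and write $x_e=(x_i,x_j)$ for $e=ij$. The input consists of the marginals $\mu_e(x_e,y)$ for $e\in E$. The set of distributions with these marginals is denoted by $\mathcal P(\mu)$ and is assumed to be nonempty.

### 2.1. The Minimax Problem

A classifier is an arbitrary map $\hat y$ from feature vectors to labels. Define

$$
\mathrm{WCE}(\hat y,\mu)=\max_{p\in\mathcal P(\mu)}\mathbb P_p[\hat y(X)\ne Y],
\qquad
\mathcal{DCC}(\mu)=\min_{\hat y}\mathrm{WCE}(\hat y,\mu).
$$

Eban et al. (2014, Theorem 2.3 and Lemma 4.1) find in polynomial time a score function $f$ that minimizes the worst case expectation of

$$
\ell_{\rm hinge}(f,\mathbf x,y)=\max_z\{f(\mathbf x,z)-f(\mathbf x,y)+\mathcal I[z\ne y]\}.
$$

They predict $\arg\max_y f(\mathbf x,y)$, and show that the optimal hinge value lies between $\mathcal{DCC}(\mu)$ and $2\,\mathcal{DCC}(\mu)$.

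Without the surrogate we face two obstacles:

- The minimum is over a discrete set of doubly exponential size.
- Once the classifier is parameterized, the constraints on its parameters are non-convex and exponentially many.

The rest of this section removes the first obstacle, and Section 3 removes the second. The main result is Theorem 3.4.

### 2.2. A Nonnegative Dual of WCE

Call a triple $(e,x_e,y)$ an *entry*, and call $\mu_e(x_e,y)$ its *mass*. For weights $\nu$ on the entries, write

$$
\nu(\mathbf x,y)=\sum_{e\in E}\nu_e(x_e,y),
\qquad
\nu\cdot\mu=\sum_{e,x_e,y}\nu_e(x_e,y)\,\mu_e(x_e,y).
$$

We say that $(\mathbf x,y)$ *uses* the entries in the first sum. The next lemma is essentially the set cover formulation of Wald and Globerson (2017). We include a proof for completeness.

**Lemma 2.1.** *If a nonnegative measure $q(\mathbf x,y)$ has marginals at most $\mu$, then $q\le p$ for some $p\in\mathcal P(\mu)$. Consequently, for every loss $\ell\ge0$,*

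$$
\max_{p\in\mathcal P(\mu)}\mathbb E_p[\ell]
=\min\{\nu\cdot\mu:\ \nu\ge0,\ \ \nu(\mathbf x,y)\ge\ell(\mathbf x,y)\ \ \forall\mathbf x,y\}.
$$

*Proof.* Subtract the marginals of $q$ from $\mu$. For each label, the remaining tables are nonnegative and agree on shared variables. Such tables on a tree are the marginals of a nonnegative measure: root the tree and generate each variable conditionally on its parent. Adding this measure to $q$ gives $p$.

Since $\ell\ge0$, the maximum is therefore unchanged if it is taken over all such $q$. The right hand side is the LP dual of that problem. □

### 2.3. The Form of the Optimal Classifier

For $\nu\ge0$, define

$$
\hat y_\nu(\mathbf x)=\arg\min_y\nu(\mathbf x,y),
\qquad
\mathrm{sep}(\nu)=\min_{\mathbf x}\min_{y\ne z}\max\{\nu(\mathbf x,y),\nu(\mathbf x,z)\},
$$

where ties are broken in any fixed way.

**Lemma 2.2.** *If $\nu\ge0$ and $\mathrm{sep}(\nu)\ge1$, then $\mathrm{WCE}(\hat y_\nu,\mu)\le\nu\cdot\mu$. Moreover,*

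$$
\mathcal{DCC}(\mu)=\min\{\nu\cdot\mu:\ 0\le\nu\le1,\ \mathrm{sep}(\nu)\ge1\}. \tag{1}
$$

*Proof.* If $\hat y_\nu(\mathbf x)=z\ne y$, then $\nu(\mathbf x,y)\ge\nu(\mathbf x,z)$, so $\nu(\mathbf x,y)\ge1$. Thus $\nu(\mathbf x,y)$ dominates the zero-one loss, and the first claim follows.

Conversely, apply Lemma 2.1 to the zero-one loss of an optimal classifier. The resulting weights have cost $\mathcal{DCC}(\mu)$. At each $\mathbf x$ they satisfy $\nu(\mathbf x,y)\ge1$ for every label except possibly the predicted one. Capping the weights at 1 preserves this property and does not increase the cost. □

## 3. Efficient Zero-One Optimization

We solve Eq. (1) approximately by dynamic programming over parts of the tree. Fix $0<\varepsilon\le1$. Let $\alpha$ be the largest power of two that is at most $\varepsilon/32$, and let $M$ be the smallest power of two that is at least $n/\alpha$. The weights we search over will be multiples of $1/M$, so the scores of two labels form a point of

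$$
\Lambda=\{0,1/M,2/M,\dots\}^2.
$$

### 3.1. Sketching a Set of Scores

For $u\in\mathbb R_{\ge0}^2$, put $s(u)=u_1+u_2$ and $t(u)=u_1-u_2$. Then $|t(u)|\le s(u)$ and $2\|u\|_\infty=s(u)+|t(u)|$. We smooth the absolute value with the Huber function

$$
\psi(t)=\begin{cases}t^2/(2\alpha),&|t|\le\alpha,\\ |t|-\alpha/2,&|t|>\alpha.\end{cases}
$$

This function is even, convex, nonnegative and 1-Lipschitz, and its derivative is $(1/\alpha)$-Lipschitz. For $c\in\mathbb R$, let

$$
g_c(u)=s(u)+\psi(t(u)-c).
$$

Each $g_c$ is nondecreasing in both coordinates. We also have

$$
s(u)\le g_0(u),\qquad 2\|u\|_\infty-\alpha/2\le g_0(u)\le2\|u\|_\infty, \tag{2}
$$

$$
g_0(u+r)=s(r)+g_{-t(r)}(u). \tag{3}
$$

In Eq. (3), think of $u$ as the contribution of one part of the tree and of $r$ as the contribution of the rest. The identity shows that a summary of the part only needs to preserve the minima of the functions $g_c$.

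**Lemma 3.1.** *Let $\delta\le\alpha/2$ be a power of two, and let $\eta=\delta^2/\alpha$. There is a map $\mathrm{sk}_\delta$ on finite subsets $P$ of $\Lambda$, computable in $\mathrm{poly}(|P|,1/\delta,\log M)$ operations, such that $Q=\mathrm{sk}_\delta(P)\subseteq\Lambda$ satisfies:*

*(a) For every $v\in Q$ there is $u\in P$ with $v\le u$ coordinatewise and $s(u)\le(1+\eta)s(v)$.*

*(b) For every $u\in P$ with $s(u)\le3$ and every $c\in\mathbb R$, there is $v\in Q$ with $g_c(v)\le g_c(u)+\eta s(u)$.*

*(c) The size of $Q$ is $O(\delta^{-1}\log(1/\delta))$. As $P$ varies, $Q$ takes at most $\log M\cdot2^{O(\delta^{-1}\log^2(1/\delta))}$ values.*

*Proof.* Note that $\delta^2\le\eta<1$. All ties below are broken by a fixed rule.

*Pruning.* Delete the points with $s(u)>3$. If none remain, return the empty set. If the origin remains, return the origin alone. Otherwise, let $\sigma\in[1/M,3]$ be the least remaining value of $s$, attained at $u^0$. Put $G_c(u)=g_c(u)+\eta s(u)$. Since $\psi$ is even and 1-Lipschitz, and $|t|\le s$,

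$$
G_c(u)\ge\psi(c)+\eta s(u),\qquad G_c(u^0)\le\psi(c)+3\sigma.
$$

Hence a point with $s(u)>3\sigma/\eta$ minimizes no $G_c$. Delete these points too, and call the remaining set $P'$. For (b), it suffices to keep, for each $c$, a point $v$ with

$$
g_c(v)\le\min_{u\in P'}G_c(u). \tag{4}
$$

*Monotonicity.* For $u,v\in P'$,

$$
\frac{\partial}{\partial c}\big(G_c(u)-G_c(v)\big)=\psi'(t(v)-c)-\psi'(t(u)-c). \tag{5}
$$

This derivative is at most $|t(u)-t(v)|/\alpha$ in absolute value. It is nonpositive when $t(u)\ge t(v)$, and it vanishes when $|c|\ge4$.

Let $u_c$ be the minimizer of $G_c$ on $P'$ with the least value of $t$. We claim that $t(u_c)$ is nondecreasing in $c$. Indeed, any $v\in P'$ with $t(v)<t(u_c)$ is strictly worse than $u_c$ at $c$, and by Eq. (5) it remains strictly worse at every larger parameter.

*Selection.* Cut $[0,\sigma)$ and each interval $[2^i\sigma,2^{i+1}\sigma)$, $i\ge0$, into $1/\delta$ equal half-open intervals. Partition the negative numbers symmetrically, and call all these intervals *cells*. For $v\in P'$, the cell containing $t(v)$ has length at most

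$$
\delta\max\{\sigma,|t(v)|\}\le\delta s(v).
$$

Only $O(\delta^{-1}\log(1/\delta))$ cells meet $[-3\sigma/\eta,3\sigma/\eta]$.

Let $c_j=-4+j\delta$ for $0\le j\le8/\delta$, and keep all the points $u_{c_j}$. Next consider each $j<8/\delta$ and each cell $I$ that meets $[t(u_{c_j}),t(u_{c_{j+1}})]$. Keep a minimizer of $G_{c_j}$ among the points of $P'$ with $t\in I$, if there are any.

By monotonicity, the cells considered for successive $j$ form successive runs, each starting at the cell where the previous run ends. The number of pairs $(j,I)$ is thus at most the number of relevant cells plus $8/\delta$. This gives the size bound in (c).

If $|c|\ge4$, then $u_{-4}$ or $u_4$ satisfies Eq. (4). If $c\in[c_j,c_{j+1}]$, let $v$ be the point kept for $j$ and the cell of $t(u_c)$. Then $G_{c_j}(v)\le G_{c_j}(u_c)$. Integrating Eq. (5) from $c_j$ to $c$ gives

$$
G_c(v)\le G_c(u_c)+\delta\cdot\frac{\delta s(v)}{\alpha}=G_c(u_c)+\eta s(v),
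$$

which is Eq. (4).

*Rounding.* Let $\kappa$ be the largest power of two that is at most $\eta\sigma/4$. Obtain $Q$ by rounding the coordinates of the kept points down to multiples of $\kappa$. The results lie in $\Lambda$, since $\kappa$ and $M$ are powers of two. Rounding increases no $g_c$, so (b) holds. It lowers $s(u)$ by at most $\eta s(u)/2$, so (a) holds.

Finally, $\kappa$ has $O(\log M)$ possible values, and each coordinate is $\kappa$ times an integer between $0$ and $24/\eta^2\le24/\delta^4$. Together with the size bound, this proves (c). □

### 3.2. Contracting the Tree

For a set $C$ of edges, let $\partial C$ be the set of vertices incident both to an edge in $C$ and to an edge outside $C$. We use the following standard form of tree contraction (Miller and Reif, 1985; Alstrup et al., 2005).

**Lemma 3.2.** *In $O(n)$ time one can construct partitions $\Pi_0,\dots,\Pi_H$ of $E$ into clusters, where $\Pi_0$ consists of single edges and $\Pi_H=\{E\}$, with the following properties. For $h\ge1$, each cluster of $\Pi_h$ is the union of one or two clusters of $\Pi_{h-1}$, called its children. Every cluster has $|\partial C|\le2$. Finally, $|\Pi_h|\le(11/12)^h n$.*

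*Proof.* Maintain a tree with one edge per cluster, such that a vertex shared by two clusters is an endpoint of both their edges. Two adjacent edges $ab$ and $bc$ may be merged into $bc$ if $a$ is a leaf, or into $ac$ if $b$ has degree two. The vertex that disappears lies in no third cluster, so the invariant is preserved. In each round, greedily choose a maximal family of edge-disjoint mergeable pairs and merge them.

Suppose the current tree has $m\ge2$ edges. At least $m/2$ of its vertices have degree at most two. Call a vertex *touched* if it lies on a chosen edge. By maximality, every vertex of degree two is touched. If a leaf is untouched, then all other edges at its neighbor were chosen, so that neighbor is touched and is adjacent to no other untouched leaf. Hence at least $m/4$ vertices are touched. Each pair touches three vertices, so at least $m/12$ pairs are merged. A round takes $O(m)$ time. □

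### 3.3. A (1+ε)-Approximation of DCC

Higher levels have fewer clusters, so we can afford finer sketches there. For $h\ge1$, let $\delta_h$ be the largest power of two that is at most $\alpha h^{-2/3}/2$. Put

$$
\eta_h=\delta_h^2/\alpha,\qquad \rho_h=\prod_{i=1}^h(1+\eta_i),\qquad \rho_0=1.
$$

Since $\sum_{h\ge1}h^{-4/3}\le4$, we have $\sum_h\eta_h\le\alpha$, and therefore $\rho_h\le1+2\alpha$.

Fix nonnegative weights $\nu$ that are multiples of $1/M$, and fix two labels $y\ne z$. The contribution of a cluster $C$ to their scores is

$$
u^C(\mathbf x)=\sum_{e\in C}\big(\nu_e(x_e,y),\ \nu_e(x_e,z)\big).
$$

For $C\in\Pi_h$ and an assignment $a$ to $\partial C$, we define a set $S_h(C,a)$. At the bottom level, $S_0(C,a)=\{u^C(\mathbf x):x_{\partial C}=a\}$. For $h\ge1$,

$$
S_h(C,a)=\mathrm{sk}_{\delta_h}\Big(\bigcup_b\ \sum_{C'\text{ child of }C}S_{h-1}(C',b_{\partial C'})\Big). \tag{6}
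$$

The sum is a Minkowski sum. The union is over the assignments $b$ to the children's boundary vertices that extend $a$. This is well defined because every vertex of $\partial C$ lies in the boundary of a child.

Let $\lambda(\nu)$ be the least value of $\|v\|_\infty$ over all $v\in S_H(E,\emptyset)$ and all label pairs. If all these sets are empty, put $\lambda(\nu)=\infty$. This quantity serves as an approximate feasibility test.

**Lemma 3.3.** *If $\mathrm{sep}(\nu)\ge1-2\alpha$, then $\lambda(\nu)\ge1-6\alpha$. If $\lambda(\nu)\ge1-6\alpha$, then $\mathrm{sep}(\nu)\ge1-9\alpha$.*

*Proof.* For the first statement, we claim that every $v\in S_h(C,a)$ has an assignment $\mathbf x$ with

$$
x_{\partial C}=a,\qquad v\le u^C(\mathbf x),\qquad s(u^C(\mathbf x))\le\rho_h s(v).
$$

This follows by induction from Lemma 3.1(a). The assignments for two children can be combined because the children share only boundary vertices, whose values are fixed by $b$. At the top level we obtain

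$$
1-2\alpha\le\|u^E(\mathbf x)\|_\infty\le\|v\|_\infty+2\alpha s(v)\le(1+4\alpha)\|v\|_\infty.
$$

Thus $\|v\|_\infty\ge1-6\alpha$.

For the second statement, fix a label pair and an assignment $\mathbf x$, and put $u=u^E(\mathbf x)$. We may assume $\|u\|_\infty\le1$, so $g_0(u)\le2$. We construct points $v_{h,C}\in S_h(C,x_{\partial C})$ whose sums $V_h=\sum_{C\in\Pi_h}v_{h,C}$ satisfy

$$
g_0(V_h)\le\rho_h\,g_0(u). \tag{7}
$$

Start with $v_{0,C}=u^C(\mathbf x)$. Given level $h-1$, let $w_C$ be the sum of the points chosen for the children of $C\in\Pi_h$. This point belongs to the set being sketched in Eq. (6). Also,

$$
\sum_{C\in\Pi_h}s(w_C)=s(V_{h-1})\le g_0(V_{h-1})\le2(1+2\alpha)\le3.
$$

Replace the points $w_C$ one at a time. When treating $C$, let $r$ be the current sum of the points of all other clusters, and apply Lemma 3.1(b) with $c=-t(r)$. By Eq. (3), this gives a replacement $v_{h,C}\in S_h(C,x_{\partial C})$ that increases $g_0$ of the total by at most $\eta_h s(w_C)$. The increase over the whole level is at most $\eta_h g_0(V_{h-1})$, which proves Eq. (7).

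Since $V_H\in S_H(E,\emptyset)$, Eqs. (2) and (7) give

$$
2(1-6\alpha)\le2\|V_H\|_\infty\le g_0(V_H)+\alpha/2\le2(1+2\alpha)\|u\|_\infty+\alpha/2.
$$

Hence $\|u\|_\infty\ge1-9\alpha$. □

The test has few enough intermediate states that we can optimize over the weights that pass it. This gives the main result.

**Theorem 3.4.** *There is a deterministic algorithm that, given consistent tree structured marginals $\mu$ and $0<\varepsilon\le1$, computes weights $\nu\ge0$ with*

$$
\mathcal{DCC}(\mu)\ \le\ \mathrm{WCE}(\hat y_\nu,\mu)\ \le\ \nu\cdot\mu\ \le\ (1+\varepsilon)\,\mathcal{DCC}(\mu).
$$

*The number of arithmetic operations is*

$$
2^{\mathrm{poly}(d,k,1/\varepsilon)}\cdot n\,(\log n)^{O(d^2k^2)}.
$$

*For rational input, all numbers involved have polynomial bit length.*

*Proof.* Let $F$ consist of the numbers $j2^r/M\in[0,1]$ with integers $0\le j<2/\alpha$ and $r\ge0$. Then $|F|=O(\alpha^{-1}\log M)$. Given $w\in[0,1]$, round it down to a multiple of $1/M$ and retain its leading $\log_2(2/\alpha)$ significant bits. This gives $\bar w\in F$ with

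$$
\bar w\le w\le(1+\alpha)\bar w+1/M. \tag{8}
$$

*Algorithm.* Given weights from $F$ on the entries of $C\in\Pi_h$, their *signature* is the list of the sets $S_h(C,a)$ over all $a$ and all label pairs. The list has at most $d^2k^2$ members. For each cluster and each signature that occurs, we store the least cost of weights with that signature, along with pointers for recovering them.

At level 0, enumerate the at most $|F|^{d^2k}$ weight tables of each edge. At higher levels, enumerate the combinations of the children's stored signatures and apply Eq. (6). This computes the least costs exactly, because the children have disjoint entries, their costs add, and their signatures determine the parent's signature.

At the top, choose the cheapest signature with $\lambda\ge1-6\alpha$. Recover its weights $\tilde\nu$ and return $\nu=\tilde\nu/(1-9\alpha)$.

*Approximation.* Round an optimal solution of Eq. (1) as in Eq. (8). Since $n/M\le\alpha$, the rounded weights have separation at least $(1-\alpha)/(1+\alpha)\ge1-2\alpha$. By Lemma 3.3 they pass the test. Therefore $\tilde\nu$ exists and $\tilde\nu\cdot\mu\le\mathcal{DCC}(\mu)$.

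The second half of Lemma 3.3 gives $\mathrm{sep}(\nu)\ge1$. The claimed inequalities follow from Lemma 2.2 and $(1-9\alpha)^{-1}\le1+\varepsilon$.

*Running time.* We have $\delta_h^{-1}=O(h^{2/3}/\varepsilon)$ and $\delta^{-1}\log^2(1/\delta)=O(\delta^{-9/8})$. By Lemma 3.1(c), a cluster at level $h\ge1$ has at most

$$
(\log M)^{d^2k^2}\,2^{O(Ah^{3/4})}
$$

signatures, where $A=d^2k^2\varepsilon^{-9/8}$. Each combination of signatures is processed in $\mathrm{poly}(d,k,1/\delta_h,\log M)$ operations. By Lemma 3.2, the total work, including level 0, is at most

$$
n(\log M)^{O(d^2k^2)}\sum_{h\ge0}(11/12)^h\,2^{O(A(h+1)^{3/4})}.
$$

Once $h$ exceeds a constant multiple of $A^4$, the summand is at most $(11/12)^{h/2}$. The sum is therefore $2^{O(A^4)}$. Since $\log M=O(\log(n/\varepsilon))$, the stated bound follows.

The sketches use numbers of $O(\log(n/\varepsilon))$ bits. The stored costs are sums of input masses multiplied by elements of $F$. This proves the statement on bit length. □

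## 4. The Factor of 2

We now show that Theorem 3.4 cannot be obtained from the hinge loss, and that it needs bounds on both $d$ and $k$. The first two examples share a construction.

### 4.1. From Covering Problems to Marginals

A *covering instance* consists of a tree of at least two discrete variables, a set of allowed value pairs on each edge, and a list of *terminals*. A *solution* is an assignment that uses only allowed pairs. Terminal $j$ specifies a variable $i_j$, a value $a_j$, a color $y_j\in\{1,2\}$ and a rational cost $\omega_j>0$. A solution *hits* $j$ if $x_{i_j}=a_j$. We assume that solutions exist, that each solution hits a terminal, and that each terminal is hit by some solution.

Weights $w_j\ge0$ are *feasible* if every solution hits total weight at least 1 within a single color. Let $\mathrm{OPT}$ be the least cost $\sum_j\omega_jw_j$ of feasible weights.

For each edge and each value pair on it that occurs in a solution, find one such solution by dynamic programming. Let $\pi$ be uniform on the resulting list, and let $N$ be the length of the list. Fix a rational $0<\xi<1$ and put

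$$
\tau=\frac{\xi}{2N\sum_j\omega_j}.
$$

Draw $X\sim\pi$ and an independent uniform label $Y\in\{1,2\}$. For each terminal $j$, attach a new binary feature $Z_j$ to $i_j$, distributed as follows.

- If $j$ is not hit, then $Z_j=0$.
- If $j$ is hit and $Y\ne y_j$, then $Z_j=1$.
- If $j$ is hit and $Y=y_j$, then $Z_j=1$ with probability $2\tau\omega_j/\pi(j\text{ is hit})$, which is at most $\xi$.

Let $\mu$ be the marginals on the enlarged tree. They can be computed in polynomial time. Call a feature vector *canonical* if it consists of a solution together with $Z_j=\mathcal I[j\text{ is hit}]$ for all $j$. The construction has three properties:

1. The *terminal entry* $(x_{i_j}=a_j,\ Z_j=1,\ y_j)$ has mass $\tau\omega_j$.
2. Every other entry used by a canonical vector, with either label, has mass at least $1/(2N)$. We call these entries *heavy*.
3. Every non-canonical vector uses an entry of mass zero with at least one label.

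**Lemma 4.1.** $(1-\xi)\,\tau\,\mathrm{OPT}\le\mathcal{DCC}(\mu)\le\tau\,\mathrm{OPT}$.

*Proof.* Put optimal covering weights on the terminal entries, and put weight 1 on all entries of mass zero. These weights have separation at least 1, which gives the upper bound.

An optimum of Eq. (1) therefore costs at most $\tau\sum_j\omega_j=\xi/(2N)$, so its total weight on heavy entries is at most $\xi$. Its terminal weights, divided by $1-\xi$, are then feasible. □

### 4.2. The Error of the Hinge Classifier

**Theorem 4.2.** *For every $\beta<2$ there are tree structured marginals with $k=2$, $d=4$ and $\mathcal{DCC}(\mu)>0$, on which every hinge-optimal classifier has worst case error at least $\beta\,\mathcal{DCC}(\mu)$.*

*Proof.* Take a complete ternary tree of depth $D\ge1$, and put $L=2^D$. Each node is on or off, and the root is on. An internal node that is on names one child to be off, and its other two children are on. All children of an off node are off. A leaf that is on takes one of the two colors. These are pairwise constraints on variables with at most four values, and every solution has exactly $L$ leaves on.

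Each leaf has two terminals of cost $3^{-D}$, one of each color, hit when the leaf takes that color. Attach to the root an extra variable that takes either color freely. Give it two terminals in the same way, each of cost $(1+\xi)/L$. Weight 1 on these two terminals is feasible, so Lemma 4.1 gives

$$
0<\mathcal{DCC}(\mu)\le2\tau(1+\xi)/L. \tag{9}
$$

Note also that $\tau<1/(2N)$.

Writing $\Delta=f(\mathbf x,1)-f(\mathbf x,2)$, the two hinge losses are $(1-\Delta)_+$ and $(1+\Delta)_+$. Their sum is at least 2. Conversely, nonnegative weights with $\nu(\mathbf x,1)+\nu(\mathbf x,2)\ge2$ dominate the losses of $\Delta=1-\min\{\nu(\mathbf x,1),2\}$. Putting weight $2/L$ on the leaf terminal entries and weight 2 on the entries of mass zero thus shows that the optimal hinge value is at most $4\tau/L$.

Let $f$ be any hinge optimum, and let $\nu$ be its dual weights from Lemma 2.1. For a uniformly random canonical vector,

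$$
\frac{4\tau}{L}\le\frac{2\tau}{L}\,\mathbb E\big[\nu(\mathbf x,1)+\nu(\mathbf x,2)\big]\le\nu\cdot\mu\le\frac{4\tau}{L}.
$$

To verify the middle inequality, compare coefficients. A leaf terminal is hit with probability $L3^{-D}/2$, so its coefficient equals its mass. An extra terminal has coefficient $\tau/L$, and a heavy entry has coefficient at most $\tau$. Both are strictly smaller than the corresponding masses.

Equality must hold throughout. Hence $\nu$ vanishes on the heavy entries and on the extra terminal entries. Moreover, on each canonical vector the two scores sum to 2, and so they equal the two hinge losses.

Recoloring one leaf shows that its two terminals have equal weight. Every choice of on-leaves has total weight 2. Any two of the root's three children can be on, so every choice below any one child has total weight 1. Repeating this argument down the tree shows that every leaf terminal has weight $2/L$.

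Consider canonical vectors in which exactly $L/2+1$ leaves have color $y$ and the extra variable has the other color. Their hinge loss for label $y$ is $1+2/L>1$, so $f$ strictly prefers the other label. For each $y$, spread mass $\tau/(L/2+1)$ uniformly over these pairs $(\mathbf x,y)$. This measure places $\tau3^{-D}$ on each leaf terminal entry, nothing on the extra terminal entries, and at most $\tau$ on each heavy entry. By Lemma 2.1, it is dominated by a member of $\mathcal P(\mu)$.

The worst case error is therefore at least $4\tau/(L+2)$. By Eq. (9), its ratio to $\mathcal{DCC}(\mu)$ is at least $2L/((L+2)(1+\xi))$. This tends to 2 as $D\to\infty$ and $\xi\to0$. □

### 4.3. Large Domains

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph $(U,V,R)$ without isolated vertices, with a map $\phi_r:\Sigma_U\to\Sigma_V$ for each edge $r$. An assignment of symbols to vertices satisfies $r=ij$ if $\phi_r$ sends the symbol of $i$ to that of $j$. For every $\gamma>0$ there are fixed finite sets $\Sigma_U,\Sigma_V$ for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\gamma$ fraction of the edges can be satisfied.

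**Theorem 4.3.** *For tree structured marginals with $k=2$ and unbounded $d$, approximating $\mathcal{DCC}(\mu)$ within any constant factor below 2 is NP-hard.*

*Proof.* We build a covering instance. It has a terminal $(i,a)$ of color 1 for each $i\in U$ and $a\in\Sigma_U$, and a terminal $(j,b)$ of color 2 for each $j\in V$ and $b\in\Sigma_V$. The cost of a terminal is the degree of its vertex divided by $|R|$.

The tree is a star. Its center takes values $(r,T)$ with $r\in R$ and $T\subseteq\Sigma_V$. Each terminal has its own binary leaf, whose value is determined by the center. For $r=ij$, the value $(r,T)$ hits exactly the terminals $(i,a)$ with $\phi_r(a)\in T$ and the terminals $(j,b)$ with $b\notin T$. If an assignment satisfies every edge, weight 1 on its symbols is feasible, so $\mathrm{OPT}\le2$.

Conversely, suppose that feasible weights $w$ have cost at most $4-2\xi$. For $r=ij$, put

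$$
A_b=\sum_{a:\phi_r(a)=b}w(i,a),\qquad B_b=w(j,b),\qquad W_r=\sum_b(A_b+B_b).
$$

The cost is the average of $W_r$ over the edges. By Markov's inequality, at least a $\xi/4$ fraction of the edges have $W_r\le4-\xi$. Fix such an edge.

Discard the indices with $A_b=B_b=0$, and sort the rest by increasing $A_b/B_b\in[0,\infty]$. Feasibility for $T=\Sigma_V$ gives $\sum_bA_b\ge1$. Let $b^*$ be the first index with $\sum_{b\le b^*}A_b\ge1$. Feasibility for $T=\{b:b<b^*\}$ gives $\sum_{b\ge b^*}B_b\ge1$. In particular, $\theta=A_{b^*}/B_{b^*}$ is positive and finite. The ordering implies

$$
\sum_{b\le b^*}(A_b+B_b)\ge1+1/\theta,
\qquad
\sum_{b\ge b^*}(A_b+B_b)\ge1+\theta.
$$

Each sum is at most $W_r<4$, so $1/3\le\theta\le3$. Adding the two inequalities gives $W_r+A_{b^*}+B_{b^*}\ge4$. It follows that $A_{b^*}$ and $B_{b^*}$ are both at least $\xi/4$.

Give each vertex an independent random symbol, with probabilities proportional to its weights (arbitrary if these all vanish). Since $(\sum_bA_b)(\sum_bB_b)\le4$, the fixed edge is satisfied with probability at least $\xi^2/64$. Some assignment therefore satisfies at least a $\xi^3/256$ fraction of the edges.

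Taking $\gamma<\xi^3/256$, it is NP-hard to distinguish $\mathrm{OPT}\le2$ from $\mathrm{OPT}>4-2\xi$. Lemma 4.1 turns this into a gap of $(1-\xi)(2-\xi)$ for $\mathcal{DCC}$, and $\xi$ can be arbitrarily small. □

**Theorem 4.4.** *From a graph $G$ on $k\ge2$ vertices, one can construct in polynomial time tree structured marginals with $d=2$ and $k$ labels such that $\mathcal{DCC}(\mu)=\mathrm{vc}(G)/(2k)$. Here $\mathrm{vc}(G)$ is the minimum size of a vertex cover.*

*Proof.* The label is a uniform vertex of $G$. The tree is a star whose center is a constant feature. Its leaves are of two kinds.

- For each vertex $y$, there is a feature that is a fair bit under label $y$ and equals 1 under all other labels.
- For each non-edge $\{y,z\}$, there is a feature that equals 0 under $y$, equals 1 under $z$, and is a fair bit under all other labels.

Given a vertex cover, put weight 1 on all entries of mass zero. For each $y$ in the cover, also put weight 1 on the entry where the feature of $y$ equals 1 and the label is $y$. This entry has mass $1/(2k)$. The constraint of Eq. (1) for a non-edge is met through its own feature. The constraint for an edge is met through the feature of an endpoint in the cover. This proves the upper bound.

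Conversely, for adjacent $y,z$, some feature vector uses only entries of positive mass under both labels. So in any solution of Eq. (1), the labels with total weight at least 1 on entries of positive mass form a vertex cover. Every positive mass is at least $1/(2k)$, which proves the lower bound. □

Vertex Cover is hard to approximate within any constant below 2 under the Unique Games Conjecture (Khot and Regev, 2008), and a recent preprint reports NP-hardness for the same range (OpenAI, 2026). Theorem 4.4 transfers either statement to $\mathcal{DCC}$ with binary features.

## 5. Relaxing the Tree Assumption

The algorithm also applies to higher order statistics. Suppose we observe $\mu_B(x_B,y)$ for every clique $B$ of a junction tree that covers the features, and that each clique contains at most $r$ features.

**Corollary 5.1.** *Theorem 3.4 holds for such marginals, with $d$ replaced by $d^r$ and with $n$ proportional to the number of cliques.*

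*Proof.* Duplicate a clique if there is only one. Introduce a variable for each clique and for each separator, and join each separator to its two cliques. The result is a tree, and its pairwise marginals with the label are determined by the tables $\mu_B$.

Under any distribution with these marginals, each separator agrees with its two cliques almost surely. By the running intersection property, such assignments correspond bijectively to the original feature vectors. The two problems therefore have corresponding sets of feasible distributions and the same worst case errors. □

Single-feature marginals are the case $r=1$, with empty separators.

## 6. Related Work

The closest result is that of Eban et al. (2014), whose problem and notation we use. Their 2-approximation runs in polynomial time for all $d$ and $k$. Theorem 3.4 improves the factor to $1+\varepsilon$ for every fixed $d$ and $k$, while Theorem 4.3 shows that their factor is optimal for approximating the value on unrestricted trees, unless P = NP.

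Razaviyayn et al. (2015) study binary labels under a related set of pairwise statistics. They obtain a randomized rule within a factor 2 of the randomized optimum, and a deterministic rule within a factor 4. Their rules are efficiently computable under a separability condition. Fathony et al. (2016), Farnia and Tse (2016) and Mazuelas et al. (2023) give convex formulations of the zero-one minimax problem over randomized rules. Predicting the most likely label of a randomized rule at most doubles its loss, so this route again gives a factor 2 for deterministic prediction.

Worst case probabilities of a given event under tree marginals are studied by Wald and Globerson (2017) and by Padmanabhan and Natarajan (2019). In our problem the error event must itself be chosen, which is the source of the non-convex constraint in Eq. (1).

The algorithm draws on several known ideas. Rounded dynamic programs on shallow decompositions appear in Lampis (2014), and approximate Pareto sets in Papadimitriou and Yannakakis (2000). Level-dependent accuracy is familiar from merge-and-reduce coresets (Agarwal et al., 2004). The square root in Lemma 3.1 has the same origin as in the approximation of convex curves by polygons (Dudley, 1974; Rote, 1992). Huber smoothing is an instance of the technique of Nesterov (2005), which Eban et al. use to accelerate gradient methods. Here it serves to reduce the number of states of a dynamic program.

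The subset gadget in Theorem 4.3 follows the set cover reductions of Lund and Yannakakis (1994). The ordering by ratios in its analysis is a standard device in fair division (Brams and Taylor, 1996).

## 7. Discussion

For bounded domains, the deterministic zero-one DCC problem on trees can be solved to any fixed relative accuracy in nearly linear time. Because the guarantee is multiplicative, it remains informative when the optimal error is very small.

The contribution is theoretical. The dependence on $d$, $k$ and $1/\varepsilon$ is large, and we have not implemented the algorithm. We do not know whether, for fixed $d$ and $k$, the running time can be made polynomial in $1/\varepsilon$, or whether the exact problem is NP-hard.

Corollary 5.1 requires the full marginal of each clique. It would be interesting to obtain the same guarantee on graphs of bounded treewidth when only the edge marginals are observed. In that setting the completion argument of Lemma 2.1 no longer applies.
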